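# A short proof of strong convergence of a hybrid linesearch algorithm for pseudomonotone equilibrium and Bregman fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Harbau and Ali for a hybrid linesearch algorithm in a reflexive Banach space. The algorithm seeks a solution of a pseudomonotone equilibrium problem with a jointly weakly continuous bifunction that is also a common fixed point of finitely many Bregman quasi-asymptotically nonexpansive mappings. We treat four of its steps as minimization problems of one type and estimate all four by one elementary inequality. Like the original proof, ours needs a strongly convex Bregman function, uniformly Lipschitz mappings and finite error terms. The original statement does not list these three hypotheses, and we show by examples that none of them can be omitted.

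**Keywords:** Bregman distance, pseudomonotone equilibrium problem, linesearch, shrinking projection, strong convergence.

**2010 AMS Subject Classification:** 47H09, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real reflexive Banach space $E$ with dual $E^*$. Given a bifunction $g$ that vanishes on the diagonal of $C\times C$, the equilibrium problem of Blum and Oettli [3] asks for a point of
$$EP(g,C)=\{p\in C:\ g(p,y)\ge 0\ \text{ for all } y\in C\}.$$
We look for such a point that is also fixed by given mappings $T_1,\dots,T_N$.

For monotone $g$ and a nonexpansive mapping in a Hilbert space, Tada and Takahashi [12] solve a regularized equilibrium problem at each iteration. For pseudomonotone $g$, Anh [1] uses instead the extragradient steps
$$y_n=\operatorname*{argmin}_{y\in C}\Big\{\lambda_n g(x_n,y)+\tfrac12\|y-x_n\|^2\Big\},\qquad u_n=\operatorname*{argmin}_{y\in C}\Big\{\lambda_n g(y_n,y)+\tfrac12\|y-x_n\|^2\Big\}.$$
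Eskandani, Raeisi and Rassias [7] extended this scheme to Bregman distances. Both extragradient results require a Lipschitz-type condition on $g$. The linesearch of Tran, Muu and Nguyen [14] avoids that condition. It was combined with hybrid projections in Hilbert spaces in [6, 16], and in 2-uniformly convex, uniformly smooth spaces in [9].

Harbau and Ali [8] combined this linesearch with the shrinking projection method of [13] in the Bregman setting. Their main result, [8, Theorem 3.3], says that the iterates converge strongly to the Bregman projection of the starting point onto the common solution set. Their proof uses three hypotheses that the statement does not repeat.

1. The Bregman function is strongly convex. This is a standing assumption, made in [8, Remark 2].
2. The mappings are uniformly Lipschitz in the sense of [8, Definition 2.2]. This is invoked as an assumption just before equation (48) of [8].
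3. The error terms $\tau_n$ of the algorithm are finite. This is needed for the assertion $\tau_n\to0$ before equation (33) of [8].

We prove the theorem with these hypotheses made explicit and no others added. Example 3.4 shows that it is false if any one of them is omitted.

The simplification comes from one observation. Each of the points $y_n,u_n,v_n,x_{n+1}$ in the algorithm minimizes the Bregman function plus a convex function over a closed convex set. The three-point inequality of Chen and Teboulle [4] therefore applies to all four. Applied to the averaging step, it controls every fixed point residual at once, with no analysis of the conjugate function. Two short lemmas, both proved below, take the place of the nineteen preliminary lemmas of [8]. Remark 4.3 compares the proofs and credits the ingredients.

## 2. Preliminaries

For a differentiable convex function $f:E\to\mathbb R$, the Bregman distance is
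$$D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$
If $D(\cdot,x)$ has exactly one minimizer on a set $K$, we denote it by $P_K^f x$. We assume throughout:

- **(F1)** $f$ is Legendre, Fréchet differentiable and bounded on bounded sets.
- **(F2)** There is $d\in(0,1)$ such that $D(x,y)\ge \frac d2\|x-y\|^2$ for all $x,y\in E$.

Condition (F1) is part of the hypotheses of [8, Theorem 3.3]. Remark 2 of [8] assumes that $\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge c\|x-y\|^2$, where $c=1/d>1$. Integrating along the segment from $y$ to $x$ gives $D(x,y)\ge\frac c2\|x-y\|^2$, and hence (F2).

We use two standard facts about $f$. A Fréchet differentiable convex function has a norm continuous gradient [11, Chapter 2], so $D$ is jointly continuous. A Legendre function satisfies $\nabla f^*=(\nabla f)^{-1}$, where $f^*$ is its Fenchel conjugate [2].

**Definition 2.1.** Let $T:C\to2^C$ have nonempty values. Put $F(T)=\{p: p\in Tp\}$, $T^1=T$ and $T^{n+1}x=\bigcup_{s\in T^nx}Ts$. The mapping $T$ is

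- *closed* if its graph is norm closed;
- *Bregman quasi-nonexpansive* if $F(T)\neq\emptyset$ and $D(p,s)\le D(p,x)$ for all $p\in F(T)$, $x\in C$, $s\in Tx$;
- *Bregman quasi-asymptotically nonexpansive* if $F(T)\ne\emptyset$ and there are $k_n\ge0$ with $k_n\to0$ such that $D(p,s)\le(1+k_n)D(p,x)$ for all $p\in F(T)$, $x\in C$, $s\in T^nx$;
- *uniformly Lipschitz* if there is $L$ such that $\|s-s'\|\le L\|x-x'\|$ for all $n\geq1$, $x,x'\in C$, $s\in T^nx$, $s'\in T^nx'$.

These are the definitions of [8]. A uniformly Lipschitz mapping is single-valued (take $x=x'$) and continuous.

Let $\Delta\supset C$ be open and convex, and let $g:\Delta\times\Delta\to\mathbb R$. As in [9], subgradients are taken on $\Delta$:
$$\partial_2g(z,x)=\{w\in E^*:\ g(z,y)\ge g(z,x)+\langle y-x,w\rangle\ \text{ for all }y\in\Delta\}.$$
We assume throughout the conditions of [8]:

- **(A1)** $g(x,x)=0$ for $x\in C$.
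- **(A2)** $g(z,\cdot)$ is convex on $C$ and $\partial_2g(z,x)\neq\emptyset$ for $z,x\in C$.
- **(A3)** $g(z,p)\le0$ for $z\in C$ and $p\in EP(g,C)$.
- **(A4)** $g(x_n,y_n)\to g(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $\Delta$.

The first lemma is the three-point inequality of [4].

**Lemma 2.2.** *Let $K\subset E$ be nonempty, closed and convex. Let $\ell:K\to\mathbb R$ be continuous, convex and bounded below by a continuous affine function. Then $\Psi=f+\ell$ has a unique minimizer $y$ on $K$, and*
$$\Psi(y)+D(q,y)\le\Psi(q)\qquad(q\in K).\tag{1}$$

**Proof.** By (F2), $\Psi$ is coercive. It is also convex and continuous, so it has a minimizer $y$ by reflexivity. For $q\in K$ and $0<t\le1$, minimality and the convexity of $\ell$ give
$$0\le\frac{f(y+t(q-y))-f(y)}{t}+\ell(q)-\ell(y).$$
As $t\to0$, the right side tends to $\Psi(q)-\Psi(y)-D(q,y)$. This proves (1), and uniqueness follows from (1) and (F2). ∎

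In particular, for $\zeta\in E^*$ the function $f-\zeta$ has a minimizer on $E$. Its gradient vanishes there, so this minimizer is $\nabla f^*(\zeta)$. Since $D(\cdot,\nabla f^*(\zeta))$ differs from $f-\zeta$ by a constant,
$$P_K^f\nabla f^*(\zeta)\ \text{ is the minimizer of } f-\zeta\text{ on }K.\tag{2}$$

**Lemma 2.3.** *Let $\{b_n\}\subset C$ be bounded, let $x_n\to u$ in $C$, and let $\xi_n\in\partial_2g(b_n,x_n)$. Then $\{\xi_n\}$ is bounded.*

**Proof.** Choose a closed ball $B\subset\Delta$ with centre $u$ and radius $2r>0$. By (A4) and weak sequential compactness, $|g|$ is bounded on $\{b_n:n\ge1\}\times B$, say by $R$. As soon as $\|x_n-u\|\le r$,
$$r\|\xi_n\|\le\sup_{\|e\|\le r}\big[g(b_n,x_n+e)-g(b_n,x_n)\big]\le2R.\qquad ∎$$

## 3. Main Results

Let $T_1,\dots,T_N:C\to2^C$ be Bregman quasi-asymptotically nonexpansive with sequences $\{k_{n,i}\}$, and suppose that
$$\Omega=\bigcap_{i=1}^NF(T_i)\cap EP(g,C)\ne\emptyset .$$
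The following is Algorithm 1 of [8], with slightly wider bounds on the weights $\beta_{n,i}$.

**Algorithm 1**

**Step 0.** Fix $\alpha,\sigma,a,\eta,\mu\in(0,1)$ and $h\in(0,d)$. Choose $\alpha_n\in(0,a)$, $\eta_n\in(\eta,1]$, and weights $\beta_{n,0}\ge0$ and $\beta_{n,1},\dots,\beta_{n,N}\ge\mu$ with $\sum_{i=0}^N\beta_{n,i}=1$.

**Step 1.** Choose $x_1\in C_1=C$.

**Step 2.** Let $y_n$ minimize $\eta_ng(x_n,\cdot)+D(\cdot,x_n)$ on $C$.

**Step 3.** Test the points $z=x_n+\sigma^m(y_n-x_n)$ for $m=0,1,2,\dots$, until
$$g(z,x_n)-g(z,y_n)\ge\frac{\alpha}{\eta_n}D(y_n,x_n).\tag{3}$$
Call the accepted point $z_n$ and put $\sigma_n=\sigma^m$. If $y_n=x_n$, then $m=0$ and $z_n=x_n$.

**Step 4.** Choose $w_n\in\partial_2g(z_n,x_n)$. Put $\gamma_n=h\,g(z_n,x_n)/\|w_n\|^2$ if $y_n\ne x_n$, and $\gamma_n=0$ otherwise. Let
$$u_n=P_C^f\nabla f^*\big(\nabla f(x_n)-\gamma_nw_n\big).$$

**Step 5.** Choose $s_{n,i}\in T_i^nu_n$ for $1\le i\le N$. Put $M_n=\sum_{i=1}^N\beta_{n,i}k_{n,i}$ and
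$$\begin{aligned}
\tau_n&=(1-\alpha_n)M_n\sup_{q\in\Omega}D(q,x_n)\qquad(\tau_n=0\text{ if }M_n=0),\\
v_n&=\nabla f^*\Big(\alpha_n\nabla f(x_n)+(1-\alpha_n)\Big[\beta_{n,0}\nabla f(u_n)+\sum_{i=1}^N\beta_{n,i}\nabla f(s_{n,i})\Big]\Big),\\
C_{n+1}&=\{q\in C_n:\ D(q,v_n)\le D(q,x_n)+\tau_n\},\qquad x_{n+1}=P^f_{C_{n+1}}x_1.
\end{aligned}$$

**Step 6.** Increase $n$ by one and return to Step 2.

By (F1) and (F2), the $\tau_n$ are all finite exactly when $\Omega$ is bounded or every $k_{n,i}$ is zero. We write $\rho_n=\gamma_n\|w_n\|$.

**Lemma 3.1.** *If $x_n\in C$, then Steps 2–4 are well defined, and*
$$\eta_n\big[g(x_n,q)-g(x_n,y_n)\big]\ge D(y_n,x_n)+D(q,y_n)-D(q,x_n)\qquad(q\in C).\tag{4}$$
*Every point $z$ rejected in Step 3 satisfies*
$$(1-\alpha)D(y_n,x_n)<g(z,y_n)-g(x_n,y_n)-g(z,x_n),\tag{5}$$
*and the accepted point satisfies*
$$h\alpha\sigma_nD(y_n,x_n)\le h\,g(z_n,x_n)=\rho_n\|w_n\|.\tag{6}$$

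**Proof.** Lemma 2.2 gives the point $y_n$ and inequality (4). Taking $q=x_n$ in (4) gives
$$D(y_n,x_n)\le-\eta_ng(x_n,y_n).\tag{7}$$
Divide (7) by $\eta_n$, add the negation of (3), and use $\eta_n\le1$. This gives (5). The right side of (5) tends to $0$ as $z\to x_n$, and the left side is positive if $y_n\neq x_n$. Hence the linesearch stops.

By convexity, $0=g(z_n,z_n)\le(1-\sigma_n)g(z_n,x_n)+\sigma_ng(z_n,y_n)$. Together with (3), this gives
$$g(z_n,x_n)\ge\sigma_n\big[g(z_n,x_n)-g(z_n,y_n)\big]\ge\alpha\sigma_nD(y_n,x_n).$$
If $y_n\ne x_n$, then $g(z_n,x_n)>0=g(z_n,z_n)$. So $x_n$ does not minimize $g(z_n,\cdot)$, and $w_n\ne0$. The equality in (6) is then the definition of $\gamma_n$. If $y_n=x_n$, every term in (6) is zero. ∎

**Lemma 3.2.** *Let $x_n\in C$ and put $e_n=\frac{1}{2h}\rho_n^2+\frac{d-h}{2}\|u_n-x_n\|^2$. For every $p\in\Omega$,*
$$D(p,v_n)+(1-a)\Big(e_n+\mu\sum_{i=1}^ND(v_n,s_{n,i})\Big)\le D(p,x_n)+\tau_n.\tag{8}$$

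**Proof.** The subgradient inequality, (A3) and (6) give
$$\gamma_n\langle p-x_n,w_n\rangle\le-\gamma_ng(z_n,x_n)=-\rho_n^2/h.$$
By (2), $u_n$ minimizes $\gamma_n\langle\,\cdot-x_n,w_n\rangle+D(\cdot,x_n)$ on $C$. Put $t=\|u_n-x_n\|$. Then (1), (F2) and the inequality $\rho_nt\le\frac1{2h}\rho_n^2+\frac h2t^2$ give
$$D(p,u_n)\le D(p,x_n)-\frac{\rho_n^2}{h}+\rho_nt-\frac d2t^2\le D(p,x_n)-e_n.$$

Now consider
$$\Phi(q)=\alpha_nD(q,x_n)+(1-\alpha_n)\Big[\beta_{n,0}D(q,u_n)+\sum_{i=1}^N\beta_{n,i}D(q,s_{n,i})\Big].$$
By the definition of $v_n$, the function $\Phi$ differs from $f-\nabla f(v_n)$ by a constant. So $v_n$ minimizes $\Phi$ on $E$. Using (1), the bound $D(p,s_{n,i})\le(1+k_{n,i})D(p,u_n)$ and the estimate for $D(p,u_n)$, we get
$$\begin{aligned}
\Phi(v_n)+D(p,v_n)\le\Phi(p)&\le\alpha_nD(p,x_n)+(1-\alpha_n)(1+M_n)D(p,u_n)\\
&\le D(p,x_n)+\tau_n-(1-\alpha_n)e_n .
\end{aligned}$$
Since $\alpha_n<a$ and $\Phi(v_n)\ge(1-a)\mu\sum_{i=1}^ND(v_n,s_{n,i})$, this proves (8). ∎

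We can now prove the convergence theorem. Part (ii) is the theorem of Harbau and Ali. Part (i) is what remains true without the Lipschitz hypothesis.

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space. Let $f$ satisfy (F1)–(F2), let $g$ satisfy (A1)–(A4), and let $T_1,\dots,T_N:C\to2^C$ be Bregman quasi-asymptotically nonexpansive with $\Omega\ne\emptyset$. Suppose that the $\tau_n$ are finite, that is, $\Omega$ is bounded or every $k_{n,i}$ is zero. Then Algorithm 1 is well defined, and the following hold.*

*(i) The sequences $\{x_n\}$, $\{u_n\}$ and $\{s_{n,i}\}$ converge strongly to one point $u^*\in EP(g,C)$. If $u^*\in\Omega$, then $u^*=P_\Omega^fx_1$.*

*(ii) If each $T_i$ is uniformly Lipschitz, then $x_n\to P_\Omega^fx_1$ strongly.*

**Proof.** *Convergence of $\{x_n\}$.* The function $D(\cdot,v_n)-D(\cdot,x_n)$ is continuous and affine. By induction and (8), each $C_n$ is therefore closed, convex and contains $\Omega$, and the algorithm is well defined. Since $x_n$ minimizes $D(\cdot,x_1)$ on $C_n$, (1) gives
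$$D(x_n,x_1)+D(q,x_n)\le D(q,x_1)\qquad(q\in C_n).\tag{9}$$
Taking $q\in\Omega$ shows that $D(x_n,x_1)$ is bounded. Taking $q=x_j$ with $j\ge n$ gives
$$\tfrac d2\|x_j-x_n\|^2\le D(x_j,x_1)-D(x_n,x_1).$$
Thus $D(x_n,x_1)$ is nondecreasing and converges, and $\{x_n\}$ is Cauchy. Its limit $u^*$ lies in every $C_n$. Letting $n\to\infty$ in (9) gives $D(u^*,x_1)+D(p,u^*)\le D(p,x_1)$ for all $p\in\Omega$. Hence, if $u^*\in\Omega$, it is the unique minimizer of $D(\cdot,x_1)$ on $\Omega$.

*The residuals vanish.* If $\Omega$ is bounded, then $\sup_{q\in\Omega}D(q,x_n)$ is bounded in $n$, while $M_n\to0$. Otherwise $\tau_n=0$. In either case $\tau_n\to0$. Since $u^*\in C_{n+1}$,
$$D(u^*,v_n)\le D(u^*,x_n)+\tau_n\to0,$$
so $v_n\to u^*$. Fix $p\in\Omega$. Both $D(p,v_n)$ and $D(p,x_n)$ tend to $D(p,u^*)$, so (8) and (F2) give
$$\rho_n\to0,\qquad u_n\to u^*,\qquad s_{n,i}\to u^*\quad(1\le i\le N).$$

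*The limit is an equilibrium.* Choose $\xi_n\in\partial_2g(x_n,x_n)$. These are bounded by Lemma 2.3, and (7) gives
$$\tfrac d2\|y_n-x_n\|^2\le-\eta_ng(x_n,y_n)\le\|\xi_n\|\,\|y_n-x_n\|.$$
So $\{y_n\}$ and $\{z_n\}$ are bounded. By Lemma 2.3 again, $\{w_n\}$ is bounded. Now (6) gives $\sigma_nD(y_n,x_n)\to0$.

Suppose that $D(y_n,x_n)\ge\varepsilon>0$ along a subsequence. We may assume that $y_n\rightharpoonup y\in C$ along it. Then $\sigma_n\to0$, so for large $n$ the trial point $z_n'=x_n+(\sigma_n/\sigma)(y_n-x_n)$ was rejected. Moreover $z_n'\to u^*$. Passing to the limit in (5) by (A4) gives
$$(1-\alpha)\varepsilon\le g(u^*,y)-g(u^*,y)-g(u^*,u^*)=0,$$
a contradiction. Hence $D(y_n,x_n)\to0$ and $y_n\to u^*$. The right side of (4) therefore tends to $0$. Since $\eta_n>\eta$, we obtain $g(u^*,q)\ge0$ for every $q\in C$. This proves (i).

*The limit is a fixed point.* If $T_i$ is uniformly Lipschitz, it is single-valued and continuous, and
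$$\|T_i^nu^*-s_{n,i}\|\le L\|u^*-u_n\|\to0.$$
Thus $T_i^nu^*\to u^*$, and $T_iu^*=\lim_nT_i^{n+1}u^*=u^*$. So $u^*\in\Omega$, and (ii) follows from (i). ∎

**Example 3.4.** Each example below satisfies the hypotheses printed in [8, Theorem 3.3] and two of the three listed in the Introduction, yet $\{x_n\}$ does not converge to a point of $\Omega$. We take $C=\Delta=E$, $N=1$, $\eta_n=1$, $d=\frac34$ and $h=\alpha_n=\beta_{n,0}=\beta_{n,1}=\frac12$.

(a) *Without the Lipschitz hypothesis.* Let $E=\mathbb C$ be the Euclidean plane, $f(x)=|x|^2$ and $g=0$, so that $u_n=x_n$. Let $Tx=\{\omega x,\bar\omega x\}$, where $\omega$ is a primitive cube root of unity. Then $T$ is closed, $k_{n,1}=0$ is admissible, and $\Omega=\{0\}$. Also $x\in T^nx$ for all $n\ge2$, because $\omega\bar\omega=\omega^3=1$.

Starting from $x_1=1$ and $s_{1,1}=\omega$, we get $v_1=(3+\omega)/4$ and $x_2=(7+\omega)/8$. For $n\ge2$ choose $s_{n,1}=x_n$. Then $v_n=x_n$ and $C_{n+1}=C_n$, so $x_n=x_2\neq0$ for all $n\ge 2$.

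(b) *Without finiteness of $\tau_n$.* Let $E=\mathbb R$, $f(x)=x^2$, $g=0$, $Tx=\max\{x,0\}$, $k_{n,1}=1/n$ and $x_1=-1$. Then $\Omega=[0,\infty)$ and $\tau_n=\infty$. Hence $C_n=\mathbb R$ and $x_n=-1$ for all $n$.

(c) *Without (F2).* Let $E=\mathbb R$, $f(x)=x^2/32$, $g(x,y)=|y|-|x|$, $T=I$, $k_{n,1}=0$ and $x_1=1$. Then $\Omega=\{0\}$. The first iteration gives $y_1=z_1=0$, $w_1=1$, $\gamma_1=\frac12$, $u_1=-7$ and $v_1=-3$. So $C_2=(-\infty,-1]$, and all later iterates are at most $-1$.

## 4. Application

Let $A:\Delta\to E^*$ and $g(x,y)=\langle y-x,Ax\rangle$. Then $EP(g,C)$ is the solution set $VI(A,C)$ of the variational inequality for $A$. In Algorithm 1 we get $w_n=Az_n$ and $y_n=P_C^f\nabla f^*(\nabla f(x_n)-\eta_nAx_n)$, and the test (3) becomes
$$\langle x_n-y_n,Az\rangle\ge\frac{\alpha}{\eta_n}D(y_n,x_n).$$
(Algorithm 2 of [8] prints $x_n-z$ in place of $x_n-y_n$. We make no claim about that variant.)

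**Theorem 4.1.** *Suppose that $Ab_n\to Ab$ in norm whenever $b_n\rightharpoonup b$ in $\Delta$, and that $\langle z-p,Az\rangle\ge0$ for all $z\in C$ and $p\in VI(A,C)$. Let $f$ satisfy (F1)–(F2). Let the $T_i$ be uniformly Lipschitz and Bregman quasi-asymptotically nonexpansive, with $\Omega=\bigcap_iF(T_i)\cap VI(A,C)\ne\emptyset$. If the $\tau_n$ are finite, then Algorithm 1 for this $g$ converges strongly to $P_\Omega^fx_1$.*

**Proof.** Conditions (A1) and (A2) are immediate, and the two assumptions on $A$ give (A4) and (A3). Apply Theorem 3.3(ii). ∎

The next result recovers [8, Corollary 4.2]. Here the mappings may be genuinely multivalued and $\Omega$ may be unbounded.

**Corollary 4.2.** *Let $f$ satisfy (F1)–(F2), let $g$ satisfy (A1)–(A4), and let the $T_i:C\to2^C$ be closed and Bregman quasi-nonexpansive with $\Omega\neq\emptyset$. Run Algorithm 1 with $s_{n,i}\in T_iu_n$ and $\tau_n=0$. Then $x_n\to P_\Omega^fx_1$ strongly.*

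**Proof.** The proofs of Lemma 3.2 and Theorem 3.3(i) use the choice of $s_{n,i}$ only through $D(p,s_{n,i})\le(1+k_{n,i})D(p,u_n)$. This now holds with $k_{n,i}=0$. Hence $x_n$, $u_n$ and $s_{n,i}$ converge to some $u^*\in EP(g,C)$. Closedness gives $u^*\in T_iu^*$ for each $i$, so $u^*=P_\Omega^fx_1$. ∎

**Remark 4.3.** We know of no earlier proof of this theorem other than that of [8]. The comparison with it and with related work is as follows.

1. *The averaging step.* The proof in [8] uses the uniform convexity of $f^*$ and the uniform continuity of both $\nabla f$ and $\nabla f^*$. The recent shrinking projection theorem [15, Theorem 4.4] also relies on the uniform continuity of both gradients. Here the single term $\Phi(v_n)$ in Lemma 3.2 does this work. For $\Phi$, inequality (1) is in fact an equality, the known bias–variance decomposition for Bregman distances [10].

2. *The linesearch.* The proofs in [5, 6, 8] treat termination separately and then split the limit argument into two cases according to the step sizes. Here (5) gives both termination and the limit argument. The linesearch, estimate (6) and the use of the last rejected trial point come from [14] and the later papers just cited. The bound on $y_n$ follows [6, Lemma 4].

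3. *Subgradients.* We need no sum rule, normal cone or auxiliary strongly monotone operator. Lemma 2.3 is a direct proof of a bound that also follows, in Hilbert spaces, from [16, Proposition 4.3]. It replaces the inclusion $\partial_2g(z_n,x_n)\subset\partial_2g(\bar z,\bar x)$ of [8, Lemma 2.8], which fails for $g(x,y)=y^2-x^2$.

4. *The projection step.* The Cauchy argument from (9) is standard for the method of [13]; see, for example, [8, 15]. Because (9) also identifies the limit, we do not need to prove that $\Omega$ is closed and convex.
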